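# The Price of an Unknown Connectivity Window in Consensus of Nonholonomic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unicycle consensus law of Lee, Tan, Su and Mareels needs no dwell time. It assumes that, in each window of length $T$, the undirected graphs active for a total time at least $\tau$ are jointly connected, and it builds its excitation signal from $T$. This paper asks what is lost when $T$ is unknown. Gains are normalized to one, and rates are exponential, worst-case over switching signals, and uniform in the initial time. A signal tuned to $T\ge1$ gives a rate of order at least $\min\{\tau,1\}/T$. For three or more robots, large $T$ and $\tau\le T/4$, the best order that one fixed bounded signal can give is exactly
$$\min\{(\tau/T)^3,\;T^{-3/2}\},$$
and a square wave attains it. The exponent $3/2$ arises because switching alone can rearrange the robots with almost no dissipation. Some loss is unavoidable for every memoryless law that adds, to a common open-loop input, a linearly bounded correction vanishing when no link is present. For such laws, with $\tau$ and the overshoot bound fixed, the guaranteed rate is an integrable function of $T$.

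## I. Introduction

A unicycle cannot correct a sideways error without turning. Consensus laws for such robots therefore commonly inject an exciting signal [2], [3]. Lee, Tan, Su and Mareels [1] used an invariance principle for switched time-varying systems to show that this works without a dwell time. Their network assumption has two parameters, a window length $T$ and an accumulated activation time $\tau$.

The signal in [1] pauses for a full window, turns the robots, and pauses again. A remark there points out that an upper estimate of $T$ suffices. If the estimate is much too small, however, all communication may fall into pauses with the same heading, and a sideways error is never corrected. Single integrators have no such difficulty. On undirected networks, one fixed law gives consensus whenever the links with infinite total activation form a connected graph [4]. It is therefore natural to ask which excitation is best when $T$ is unknown, and how much it loses against a tuned one.

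The limiting arguments of [1] give no rate. Recent quantitative results under link failures [5], [6] concern cooperative systems and rely on a shrinking convex hull, which the unicycle law lacks. Two other lines of work are closer.

The first concerns flows $\dot x=-S(t)x$ with $S\ge0$ and $aI\le\int_t^{t+T}S\le bI$. Chitour, Mason and Prandi [7] showed that their worst rate has order $a/((1+b^2)T)$ in fixed dimension. For the square wave used below, $a$ has order $\tau^3/T^2$ and $b$ has order $T$. This guarantees only $\tau^3/T^5$, which is below the true order by a factor of at least $T^{1/2}$.

The second concerns a single intermittently damped oscillator, for which the cubes of the damping times govern stability [8], [9]. The exponent $3$ below has this classical origin. The exponent $3/2$, the optimality over all bounded excitations, and the integral constraint appear to be new.

The paper makes three contributions.

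1. For a broad class of memoryless laws with a common open-loop input, the rate guaranteed with fixed $\tau$ and fixed overshoot has a bounded integral over $T$ (Theorem 1).
2. For the law of [1] with at least three robots, the optimal order of the rate over all bounded excitations is determined for large $T$ and $\tau\le T/4$ (Theorem 2).
3. For the same law with a bounded periodic excitation, consensus of three or more robots can fail in growing windows, even if two graphs with connected union each occupy a quarter of every window (Corollary 1).

Section II fixes the setting. Section III states the integral constraint, Section IV determines the optimal rate, and Section V concludes. The proofs of Theorem 1 and of the technical lemmas are in the Appendix.

**Notations**

1. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. The Euclidean norm and real inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$.
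2. For $\xi\in\mathbb C^N$, $\xi_{ij}=\xi_i-\xi_j$, and $\hat\xi$ is $\xi$ with its mean subtracted from each entry.
3. $P_\alpha$ is the orthogonal projection of $\mathbb C$ onto $\mathbb Re^{\mathrm i\alpha}$. Note that $\|P_\alpha-P_{\alpha'}\|\le|\alpha-\alpha'|$.
4. The positive constants $c$ and $C$ may change between occurrences. Unless stated otherwise, they depend only on $N$.

## II. Preliminaries

### A. Robots and Networks

Consider $N\ge2$ robots with positions $z_i\in\mathbb C$ and headings $\theta_i\in\mathbb R$:
$$\dot z_i=v_ie^{\mathrm i\theta_i},\qquad \dot\theta_i=w_i. \tag{1}$$
The distance of $q=(z,\theta)$ from consensus is $d(q)=(|\hat z|^2+|\hat\theta|^2)^{1/2}$.

A switching signal $\lambda$ takes values in the set of all undirected graphs on $\{1,\dots,N\}$. It is right-continuous and has finitely many switches on bounded intervals. Its adjacency entries are $a_{ij}(t)\in\{0,1\}$, and its Laplacian satisfies $\|\mathcal L(t)\|\le N$.

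For $0<\tau\le T$, write $\lambda\in\mathcal S(\tau,T)$ if, in every interval of length $T$, the graphs that are each active for a total time at least $\tau$ have a connected union. This is the generalized uniform joint connectivity of [1]. With unit gains, the law of [1] is
$$v_i=-\sum_j a_{ij}\langle e^{\mathrm i\theta_i},z_{ij}\rangle,\qquad w_i=p(t)-\sum_j a_{ij}\theta_{ij}. \tag{2}$$
Here the *excitation* $p$ may be any bounded measurable function on $[0,\infty)$.

### B. Convergence Rate

**Definition 1.** A closed loop satisfies $\mathrm E(\gamma,M,r)$ on $\mathcal S(\tau,T)$ if
$$d(q(t))\le Me^{-\gamma(t-s)}d(q(s))$$
for all $\lambda\in\mathcal S(\tau,T)$, all $t\ge s\ge0$, and all solutions with $d(q(s))\le r$. For (2), $\gamma_p(\tau,T)$ is the supremum of the $\gamma$ for which this holds with some $M\ge1$ and $r>0$.

### C. The Aligned System

Let $Q(t)$ be an orthogonal projection of $\mathbb C$, and consider
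$$\dot\xi_i=-\sum_j a_{ij}(t)Q(t)\xi_{ij},\qquad \sum_i\xi_i=0. \tag{3}$$
Under (2), $\hat\theta$ solves (3) with $Q=I$. If all headings agree initially, they remain equal to a primitive $\phi$ of $p$, and $\hat z$ solves (3) with $Q=P_\phi$. This case is called the *aligned system*. Every primitive arises in this way.

Define the dissipation on an interval $I$ by $D(I)=\int_I\sum_{i<j}a_{ij}|Q\xi_{ij}|^2\,dt$. Since $|\dot\xi|^2\le N\sum_{i<j}a_{ij}|Q\xi_{ij}|^2$,
$$|\xi(t)|^2=|\xi(s)|^2-2D([s,t]),\qquad |\xi(t)-\xi(s)|^2\le N(t-s)D([s,t]). \tag{4}$$
In particular, the transition maps of (3) are nonexpansive.

## III. An Integral Constraint on Guaranteed Rates

The first result does not depend on the particular form (2).

**Assumption 1.** The control is $(v_i,w_i)=u^0(t)+\kappa_i(t,q,\lambda(t))$, where $u^0$ is locally integrable, $|\kappa_i|\le Kd(q)$, and $\kappa_i=0$ when the graph is empty. Forward complete solutions exist for all initial data.

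The law (2) satisfies this with $K=N$. The correction $\kappa_i$ may be nonlinear and may use the whole state.

**Theorem 1.** *Let Assumption 1 hold, and fix $\tau>0$ and $M\ge1$. Let $\gamma:[2\tau,\infty)\to[0,\infty)$ be nonincreasing. Suppose that, for each $T\ge2\tau$, the closed loop satisfies $\mathrm E(\gamma(T),M,r)$ on $\mathcal S(\tau,T)$ for some $r=r(T)>0$. Then*
$$\int_{2\tau}^\infty\gamma(T)\,dT\le C(N,K,M,\tau). \tag{5}$$

Thus no such law guarantees a rate of order $1/T$, or even $1/(T\log T)$, for all large $T$ with a fixed overshoot. As in Bode's sensitivity integral, the design has a bounded total to distribute, here among window lengths. Remark 1 shows that each tuned design uses a fixed fraction of it.

The proof, in Appendix A, activates the links only when the robots' line of travel is nearly the same as at the previous activation. These times are selected with the following lemma.

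**Lemma 1.** *There is a random total order on $[0,1)^3$ such that, for all fixed finite nonempty sets $S_0\subset S_1\subset\cdots$,*
$$\mathbb E\sum_k|\max S_{k+1}-\max S_k|\le56\sqrt3 .$$

## IV. The Optimal Excitation for Nonholonomic Consensus

### A. Statement of the Results

The benchmark is an excitation of the type designed in [1]. Let $p_T$ have period $2T+2$ and take the values $0,\pi/2,0,-\pi/2$ on consecutive intervals of lengths $T,1,T,1$.

**Proposition 1.** *Let $T\ge1$, $0<\tau\le T$ and $p=p_T$. For every $r>0$ there is $M$ such that (1), (2) satisfies $\mathrm E(c\min\{\tau,1\}/T,M,r)$ on $\mathcal S(\tau,T)$. For small $r$, one can take $M=4$.*

For an excitation chosen independently of $T$, the relevant quantity is
$$\Gamma(\tau,T)=\min\{(\tau/T)^3,\;T^{-3/2}\}.$$

**Theorem 2.** *Let $N\ge3$, and consider (1), (2).*

*a) Let $p(t)=(-1)^{\lfloor t\rfloor}$, $T\ge1$ and $0<\tau\le T$. On $\mathcal S(\tau,T)$ all solutions are bounded, and for every $r>0$ there is $M$ such that $\mathrm E(c\Gamma(\tau,T),M,r)$ holds. For small $r$, one can take $M=4$.*

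*b) For every bounded measurable $p$ there are $C_p$ and $T_p$, depending only on $p$ and $N$, such that*
$$\gamma_p(\tau,T)\le C_p\,\Gamma(\tau,T)\qquad\text{for all } T\ge T_p,\ \ 0<\tau\le T/4 .$$

For fixed $\tau$, not knowing $T$ therefore changes the guarantee from $T^{-1}$ to $T^{-3}$. More activation time improves the order until $\tau=\sqrt T$. Between $\sqrt T$ and $T/4$ it brings no further improvement.

Let $G_A$ and $G_B$ be the complete graphs on $\{1,\dots,N-1\}$ and $\{2,\dots,N\}$, each with the remaining vertex isolated. Their union is connected for $N\ge3$.

**Corollary 1.** *Let $N\ge3$, and let $p$ be bounded, periodic and not almost everywhere zero. Divide time into consecutive windows of lengths $T_k$, with $\min_kT_k$ sufficiently large and $\sum_kT_k^{-1/2}<\infty$. There is a switching signal that holds each of $G_A$ and $G_B$ for an uninterrupted quarter of every window, and under which some solution of (1), (2) does not approach consensus.*

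Single integrators reach consensus under every such signal [4].

Three technical lemmas are needed.

**Lemma 2.** *For every $p$ and every switching signal, solutions of (1), (2) satisfy $d(q(t))\le e^{Cd(q(s))}d(q(s))$ for $t\ge s$.*

**Lemma 3.** *Let $\xi$ solve (3) with $|\xi(s)|=1$. There are $\delta\in[c,1]$ and a set $\mathcal C$ of pairs, containing an edge of every connected graph, such that $|\xi_{ij}(t)|\ge\delta/2$ for all $\{i,j\}\in\mathcal C$ as long as*
$$J(t):=\int_s^t\sum_{\{i,j\}\in\mathcal C}a_{ij}|Q\xi_{ij}|\le\delta/8 .$$

Let $\Sigma=\{\xi\in\mathbb C^N:\sum_i\xi_i=0,\ |\xi|=1\}$, and fix $\beta\in(0,1/4]$. A *move* rotates two distinct points $\xi_i,\xi_j$ about their midpoint, while the line through them stays within the angle $\beta/2$ of the real axis. Moves preserve $\Sigma$ and are reversible.

**Lemma 4.** *Let $N\ge3$ and $x,x'\in\Sigma\cap\mathbb R^N$. There are an integer $m$ and a neighborhood $U$ of $x$ in $\Sigma$ such that every point of $U$ can be taken to $x'$ by at most $m$ moves.*

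**Remark 1.** Let $T_*\ge\max\{1,4\tau\}$. By Proposition 1 and Lemma 2, the excitation $p_{T_*}$ meets the hypotheses of Theorem 1 with $K=N$ and $M=4$. Its rate is $c\min\{\tau,1\}/T_*$ for $T\le T_*$, and may be taken as zero afterwards. The integral of this rate over $[T_*/2,T_*]$ does not depend on $T_*$. Hence the uniform bound (5) fails if any weight tending to infinity is inserted.

### B. Lower Bounds on the Rate

Theorem 2a) and Proposition 1 are proved in four steps. Steps 1–3 estimate the dissipation of (3), and Step 4 returns to the nonlinear system.

The following consequence of (4) is used throughout. If $D([s,s+L])\ge D_0|\xi(s)|^2$ for all $s$, where $D_0\le1/2$, then
$$|\xi(t)|\le2e^{-D_0(t-s)/L}|\xi(s)|. \tag{6}$$

In Steps 1 and 2, normalize $|\xi(s)|=1$, apply Lemma 3, and write $D=D([s,s+T])$. Let $t^*$ be the first time in $[s,s+T]$ at which $J=\delta/8$, or $s+T$ if there is none. One of the following holds:

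- (i) $J(t^*)=\delta/8$;
- (ii) $t^*=s+T$, so some pair in $\mathcal C$ is active for a total time at least $\tau$ in $[s,t^*]$.

*Step 1 – Headings.* Let $Q=I$. Then $D\ge(\delta/2)(\delta/8)$ in case (i), and $D\ge\tau\delta^2/4$ in case (ii). Thus
$$D([s,s+T])\ge c\min\{\tau,1\}|\xi(s)|^2. \tag{7}$$
By (6), $|\hat\theta(t)|\le2e^{-\gamma_1(t-s)}|\hat\theta(s)|$, where $\gamma_1=c\min\{\tau,1\}/T$.

*Step 2 – The square wave.* Let $Q=P_\phi$ with $\dot\phi=(-1)^{\lfloor t\rfloor}$. An interval $I$ of length at most one splits into at most two pieces on which $\phi$ is affine with slope $\pm1$. For a unit vector $u\in\mathbb C$, the set $\{t\in I:|P_\phi u|\le\varepsilon\}$ therefore has measure at most $2\pi\varepsilon$. For $E\subset I$ of measure $\ell$, the choice $\varepsilon=\ell/(4\pi)$ gives
$$\int_E|P_\phi u|^2\,dt\ge\frac{\ell^3}{32\pi^2}. \tag{8}$$

Divide $[s,t^*]$ into at most $2T$ intervals $I_k$ of length at most one, with left endpoints $t_k$. Put $D_k=D(I_k)$. Suppose that $\{i,j\}\in\mathcal C$ is active on $E\subset I_k$, of measure $\ell$. Lemma 3, (8) and (4) give
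$$c\ell^3\le\int_E|P_\phi\xi_{ij}(t_k)|^2\,dt\le2D_k+2\int_E|\xi_{ij}(t)-\xi_{ij}(t_k)|^2\,dt\le CD_k .$$
Hence $\ell\le CD_k^{1/3}$. By the Cauchy–Schwarz inequality, this pair contributes at most $(\ell D_k)^{1/2}\le CD_k^{2/3}$ to $J$ on $I_k$.

Hölder's inequality now gives, in cases (i) and (ii) respectively,
$$\frac\delta8\le C\sum_kD_k^{2/3}\le CT^{1/3}D^{2/3},\qquad \tau\le C\sum_kD_k^{1/3}\le CT^{2/3}D^{1/3}.$$
Thus $D\ge c\min\{T^{-1/2},\tau^3/T^2\}=cT\,\Gamma(\tau,T)$, and (6) holds with rate $c\Gamma(\tau,T)$.

*Step 3 – The tuned signal.* Consider the aligned system over one period of $p_T$, with time measured from its start. Let $x,y\in\mathbb R^N$ be the components of $\xi$ along and across the initial heading. Let $D_1,D_2,D_3$ be the dissipations in the first pause, the first turn and the second pause.

In the first pause, $x$ solves (3) with $Q=I$ and $y$ is constant. In the second pause their roles are exchanged. By (7) and (4),
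$$D_1\ge c\min\{\tau,1\}|x(0)|^2,\qquad D_3\ge c\min\{\tau,1\}|y(T+1)|^2,$$
and $|y(T+1)-y(0)|^2\le ND_2$. Therefore $D_1+D_2+D_3\ge c\min\{\tau,1\}|\xi(0)|^2$. Every interval of length $8T$ contains a whole period, and $|\xi|$ is nonincreasing. So (6) holds with rate $c\min\{\tau,1\}/T$.

*Step 4 – Unequal headings.* Let $\gamma$ be the rate from Step 2 or Step 3. Since $\Gamma\le\min\{\tau,1\}/T$, decreasing $c$ ensures that $\gamma\le\gamma_1$.

The mean heading $\phi$ is a primitive of $p$, and $\dot z_i=-P_{\theta_i}(\mathcal L\hat z)_i$. Hence $\hat z$ solves the aligned system with an added term of norm at most $N|\hat\theta||\hat z|$. If $d(q(s))\le r$, Step 1 gives $\int_s^\infty|\hat\theta|\le2r/\gamma_1$. Variation of constants and Gronwall's inequality yield
$$|\hat z(t)|\le2e^{4Nr/\gamma_1}e^{-\gamma(t-s)}|\hat z(s)| .$$
With Step 1, this proves $\mathrm E(\gamma,2e^{4Nr/\gamma_1},r)$. Positions are bounded because $|\dot z|\le N|\hat z|$ is integrable. Headings are bounded because $\phi$ and $\hat\theta$ are. This proves Theorem 2a) and Proposition 1. $\square$

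### C. Upper Bounds on the Rate

For Theorem 2b), it suffices to find slowly decaying solutions of the aligned system on arbitrarily long intervals. The constant $M$ then plays no role, and neither does $r$, by linearity. In this subsection constants may also depend on $p$. There are again four steps.

- Step 1 finds an arc of directions that is swept with bounded gaps.
- Step 2 obtains the bound $(\tau/T)^3$.
- Step 3 realizes a move by switching.
- Step 4 obtains the bound $T^{-3/2}$.

Let $\psi=\phi+\pi/2$ be the sideways direction. It may be taken to be any primitive of $p$.

Under the single edge $\{i,j\}$, the midpoint of that pair and all other robots stay fixed. In this case write $\xi_{ij}=\rho e^{\mathrm i\chi}$ and $\mu=2$. Under the complete graph, the form $\xi=\rho e^{\mathrm i\chi}x$ with $x\in\Sigma\cap\mathbb R^N$ is preserved, and we put $\mu=N$. In both cases,
$$\dot\rho=-\mu\rho\sin^2(\psi-\chi),\qquad \dot\chi=\mu\sin(\psi-\chi)\cos(\psi-\chi). \tag{9}$$
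In particular, $\gamma_p\le N$.

*Step 1 – A recurrent arc.* Suppose first that, for every integer $k\ge1$, the oscillation of $\psi$ is at most $1/k$ on some interval of length $k$. Use the complete graph at all times, and start that interval with $\chi=\psi$. Then $\chi$ stays in the range of $\psi$ on the interval, and $\log\rho$ decreases by at most $N/k$. Hence $\gamma_p=0$, and there is nothing more to prove.

Otherwise, for some $k$, the oscillation exceeds $1/k$ on every interval of length $k$. Cut the circle into equal arcs of length $2\beta\le1/(2k)$. On each block $[jk,(j+1)k]$, $\psi$ covers a whole arc. Color the block by one such arc.

Some color occurs with bounded gaps in arbitrarily long runs of blocks. This is Brown's lemma [10]. To see it, take a minimal set of colors that fills arbitrarily long runs. By minimality, the subruns missing any one of these colors have bounded length.

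Choose the primitive $\psi$ so that the arc of this color is $[-\beta,\beta]$. Then there are $h>1$ and arbitrarily long *good intervals* in which $\psi$ covers this arc, modulo $2\pi$, on every subinterval of length $h-1$. Call a subinterval of length $h$ of a good interval a *slot*. With $B=\max\{1,\sup|p|\}$, the Lipschitz bound on $\psi$ gives the following property.

**(S)** *For $\psi_0\in[-\beta,\beta]$ and $\varepsilon\in(0,1]$, every slot contains an interval of length $\varepsilon/B$ on which $|\psi-\psi_0|\le\varepsilon$ modulo $2\pi$.*

*Step 2 – The cubic bound.* Let $T\ge4h$ and $\varepsilon=2Bh\tau/T$. If $\varepsilon>1/2$, then $\gamma_p\le N\le8N\varepsilon^3$.

Otherwise, tile a good interval by slots, shortening it if necessary. In each slot, use the complete graph on the interval given by (S) for $\psi_0=0$, and the empty graph for the rest of the slot. Outside the good interval, use the complete graph.

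Extend the grid of slots to all times. Every window of length $T$ contains at least $T/(2h)$ whole cells, each contributing at least $\varepsilon/B$ of complete-graph time. The signal therefore belongs to $\mathcal S(\tau,T)$.

Start the good interval with $\chi=0$. By (9), $|\chi|\le\varepsilon$ throughout it. So $\log\rho$ decreases by at most $4N\varepsilon^3/B$ per slot. In both cases,
$$\gamma_p(\tau,T)\le C(\tau/T)^3. \tag{10}$$

*Step 3 – Realizing a move.* The idea is to drag a vector by slowly turning projections, as in the quantum Zeno effect [11].

Let $n$ be so large that $\varepsilon:=(B/n)^{1/2}\le\beta/6$. Suppose that a move takes $\xi\in\Sigma$ to $\xi'$. We claim that, on any $n$ consecutive slots, some switching signal has a transition map $\Phi$ with
$$|\Phi\xi-\xi'|\le5\varepsilon. \tag{11}$$

Let the move turn $\xi_{ij}=\rho e^{\mathrm i\chi}$ through the angle $\alpha$, with the pair ordered so that $|\chi|\le\beta/2$. By symmetry assume $0<\alpha\le\beta$.

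Consider a slot that begins with $\chi=\chi_0$, and take the interval given by (S) for $\psi_0=\chi_0+3\varepsilon$. Activate the single edge $\{i,j\}$ from the start of this interval until $\chi=\chi_0+\alpha/n$. Keep the graph empty otherwise.

Since $\alpha/n\le\varepsilon$, we have $\psi-\chi\in[\varepsilon,4\varepsilon]$ modulo $2\pi$ during the activation. Thus $\dot\chi=\sin2(\psi-\chi)\ge\varepsilon$. The required time is at most $1/(n\varepsilon)=\varepsilon/B$, so the activation fits in the interval.

After $n$ slots the pair has turned through exactly $\alpha$. Moreover,
$$0\le-\frac{d\log\rho}{d\chi}=\tan(\psi-\chi)\le5\varepsilon .$$
So $\rho$ has lost at most the fraction $5\varepsilon$ of its value. The midpoint and the other robots have not moved, which proves (11).

*Step 4 – The bound $T^{-3/2}$.* Choose $x^A,x^B\in\Sigma\cap\mathbb R^N$ such that robots $1,\dots,N-1$ coincide in $x^A$ and robots $2,\dots,N$ coincide in $x^B$. Whatever the heading, $x^A$ is an equilibrium under $G_A$ and $x^B$ is an equilibrium under $G_B$.

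By Lemma 4, there are neighborhoods $U_A\ni x^A$ and $U_B\ni x^B$, and an integer $m$, such that at most $m$ moves take any point of $U_A$ to $x^B$ and any point of $U_B$ to $x^A$. None of these depends on $T$. Let
$$n=\lfloor T/(4mh)\rfloor,\qquad \varepsilon=(B/n)^{1/2}.$$
For large $T$, $\varepsilon\le CT^{-1/2}$.

Start a good interval at $x^B$, and repeat a cycle of four phases, each of length $T/4$:

1. transport to $x^A$;
2. hold $G_A$;
3. transport to $x^B$;
4. hold $G_B$.

Suppose that phase 1 begins at a state $\xi$ with $\xi/|\xi|\in U_B$. Choose at most $m$ moves from $\xi/|\xi|$ to $x^A$. Realize each on $n$ slots by Step 3, and leave the graph empty for the remaining time. The transition maps are linear and nonexpansive, so the errors (11) add. The phase ends at
$$|\xi|(x^A+\omega),\qquad|\omega|\le5m\varepsilon .$$
Phase 2 preserves this form, because its transition map is nonexpansive and fixes $x^A$. For large $T$, the normalized state then lies in $U_A$. The same argument applies to phases 3 and 4, and then to the next cycle. Each cycle multiplies the norm by at least $(1-5m\varepsilon)^2$.

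Outside the completed cycles, continue the holding phases $T$-periodically, with the empty graph between them. Every window of length $T$ contains each of $G_A$ and $G_B$ for a time at least $T/4\ge\tau$. The signal thus belongs to $\mathcal S(\tau,T)$, and
$$\gamma_p(\tau,T)\le-\frac2T\log(1-5m\varepsilon)\le CT^{-3/2}.$$
Together with (10), this proves Theorem 2b). $\square$

*Proof of Corollary 1.* Either $\psi$ is periodic and nonconstant, or it goes around the circle within a bounded time from any starting time. So the whole half-line is a good interval for some arc. Run the $k$th cycle of Step 4 with length $T_k$. The norm stays above $\prod_k(1-CT_k^{-1/2})^2>0$. $\square$

**Remark 2.** A sinusoid is not optimal. For $p=\cos t$ and $\ell\le1/2$, the heading stays within $\ell^2$ of its maximum for a time $\ell$ in every period. Activating the complete graph there, as in Step 2, gives $\gamma_p(\tau,T)\le C(\tau/T)^5$ for $T\ge8\pi$.

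## V. Conclusion

For the law (2) with at least three robots, large $T$ and $\tau\le T/4$, the best uniform rate available from one bounded excitation has order $\min\{(\tau/T)^3,T^{-3/2}\}$. The first term comes from links that appear at nearly the same heading. The second comes from brief links that rearrange the robots, so that the long-lasting links join robots that already nearly agree. Both constructions use the absence of a dwell time.

For the wider class of Assumption 1, inequality (5) excludes a universal rate $1/T$ with fixed overshoot. It is not shown here which integrable rates that class can attain. The dependence of the constants on $N$ is also left open.

## Appendix

### A. Proof of Theorem 1

In this proof, constants depend only on $N,K,M,\tau$. Let $(z^0,\phi)$ solve (1) with input $u^0$ and zero initial state.

*Step 1 – Two a priori bounds.* The signal that is empty on $[0,T-\tau)$ and complete afterwards belongs to $\mathcal S(\tau,T)$. While it is empty, robots with equal headings keep $d$ constant. Hence
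$$T\gamma(T)\le2\log M. \tag{12}$$

Next, under the same signal, start all robots at the origin, with $\theta_1=\delta$ and all other headings zero. For $t\le T-\tau$, we have $z_1=e^{\mathrm i\delta}z^0$ and $z_2=z^0$. Thus $|e^{\mathrm i\delta}-1||z^0(t)|\le\sqrt2M\delta$. Letting $\delta\to0$, and using that $T$ is arbitrary, gives $|z^0(t)|\le\sqrt2M$ for all $t$.

*Step 2 – An almost conserved quantity.* Define vectors in $\mathbb C\times\mathbb R=\mathbb R^3$ by
$$\eta_i=(z_i-e^{\mathrm i\vartheta_i}z^0,\ \vartheta_i),\quad\text{where }\vartheta_i=\theta_i-\phi,\qquad \nu=(\mathrm ie^{\mathrm i\phi},\ \langle e^{\mathrm i\phi},z^0\rangle).$$
Then $1\le|\nu|\le C$ and $|\eta_1-\eta_2|\le Cd(q)$. Writing $\kappa_i=(\tilde v_i,\tilde w_i)$, one finds
$$\dot\eta_i=\big(e^{\mathrm i\vartheta_i}(\tilde v_ie^{\mathrm i\phi}-\mathrm i\tilde w_iz^0),\ \tilde w_i\big).$$
This is orthogonal to $\nu$ when $\vartheta_i=0$. Therefore
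$$|\dot\eta_i|\le C|\kappa_i|,\qquad|\langle\nu,\dot\eta_i\rangle|\le C|\vartheta_i||\kappa_i|. \tag{13}$$

For an interval $W$ and $y\in\mathbb R^3$, let
$$\sigma(W,y)=\inf_E\frac1\tau\int_E|\nu(t)-y|\,dt,$$
where $E\subset W$ ranges over finite unions of intervals of total length $\tau$.

Let $W_1,\dots,W_{L+1}$ be consecutive intervals of length $T/2$, and let $y_j\in\nu(W_j)$. We claim that there are constants $c_0,C_0>0$ such that
$$LT\gamma(T)\ge C_0\quad\Longrightarrow\quad\sum_{j=1}^L\big(\sigma(W_j,y_j)+|y_{j+1}-y_j|\big)\ge c_0. \tag{14}$$

Choose sets $E_j\subset W_j$ as above, for $j\le L$. Use the empty graph on each $W_j\setminus E_j$ and the complete graph at all other times. This signal belongs to $\mathcal S(\tau,T)$.

Start $W_1$ with $\eta_1=\delta y_1$ and $\eta_i=0$ for $i\ge2$. For small $\delta$, the hypothesis gives $d\le C\delta$ from then on. Until the end of $W_L$, each $\kappa_i$ is thus bounded by $C\delta$ and vanishes outside the sets $E_j$. Consequently $|\vartheta_i|\le CL\delta$.

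By (13), the quantity $\langle y_j,\eta_1-\eta_2\rangle$ changes on $W_j$ by at most
$$C\delta\int_{E_j}|\nu-y_j|\,dt+CL\delta^2 .$$
Replacing $y_j$ by $y_{j+1}$ changes it by at most $C\delta|y_{j+1}-y_j|$. Its initial value is at least $\delta$. Its final value is at most $C\delta e^{-LT\gamma(T)/2}\le\delta/2$, provided that $C_0$ is large. Sum the changes, divide by $\delta$, let $\delta\to0$, and take the infimum over the $E_j$. This proves (14).

*Step 3 – Random selection.* For integers $a\ge0$, choose independent uniform times $t_a\in[a\tau,(a+1)\tau)$. Independently, order a cube of side $C$ containing the range of $\nu$ by Lemma 1. Set
$$Y_k(a)=\max\{\nu(t_l):a\le l<a+2^k\},\qquad\Delta_k(a)=\mathbb E|Y_k(a)-Y_k(a+2^k)| .$$
By the triangle inequality,
$$\Delta_k(a)\le\mathbb E|Y_k(a)-Y_{k+1}(a)|+\mathbb E|Y_{k+1}(a)-Y_k(a+2^k)| .$$
Group the first terms by the left endpoint $a$, and the second terms by the right endpoint $a+2^{k+1}$. Each group consists of increments along a nested sequence of sets. Lemma 1, applied conditionally on the times $t_a$, gives
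$$\sum_{k\le k_0}\sum_{a<A}\Delta_k(a)\le C(A+2^{k_0})\qquad\text{for all integers }A,k_0\ge0. \tag{15}$$

Now fix $k$, put $T_k=2^{k+1}\tau$, and suppose that $\gamma(T_k)>0$. For any $a\ge0$, apply (14) with $T=T_k$ and
$$L=L_k:=\left\lceil\frac{C_0}{T_k\gamma(T_k)}\right\rceil,\quad a_j=a+(j-1)2^k,\quad W_j=[a_j\tau,a_{j+1}\tau),\quad y_j=Y_k(a_j).$$

Condition on the order. The $y_j$ are then independent. Moreover, $y_j$ is the value of $\nu$ at a random time in $W_j$ whose density is at most $1/\tau$, because that time is one of the $t_l$.

For fixed $y$, the mean of $|\nu-y|$ over such densities is minimized by the uniform density on a set of measure $\tau$ where $|\nu-y|$ is smallest. Such a set can be approximated by finite unions of intervals, so this minimum is $\sigma(W_j,y)$. By conditional independence,
$$\mathbb E\,\sigma(W_j,y_{j+1})\le\mathbb E|y_j-y_{j+1}|=\Delta_k(a_j).$$
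Since $\sigma$ is $1$-Lipschitz in $y$, taking expectations in (14) gives $3\sum_{j=1}^{L_k}\Delta_k(a_j)\ge c_0$. Averaging over $a$ and using (12),
$$\liminf_{A\to\infty}\frac1A\sum_{a<A}\Delta_k(a)\ge\frac{c_0}{3L_k}\ge c\,T_k\gamma(T_k).$$
With (15), this yields $\sum_kT_k\gamma(T_k)\le C$. As $\gamma$ is nonincreasing, (5) follows. $\square$

### B. Proof of Lemma 1

The construction is a hierarchical form of the random ranking used in min-wise hashing [12].

Divide $[0,1)^3$ recursively, splitting each cube into $512$ half-open cubes of one eighth its side. Rank the children of each cube by an independent uniform permutation. To compare two distinct points, take the smallest cube containing both, and compare the ranks of the children containing them.

By the triangle inequality, we may assume that points are inserted one at a time. Call a cube *leading* if it contains the maximum at some stage.

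Suppose that $R$ is the $j$th child of its parent to receive a point. If $R$ is leading, then its parent is leading, and $R$ outranks the $j-1$ siblings that received points earlier. The latter event has probability $1/j$. It is independent of the former, which depends only on permutations attached to earlier generations. Since $\sum_{j\le512}1/j<7$, the expected number of leading cubes of generation $g$ is at most $7^g$.

Suppose that the maximum changes, and that the smallest cube containing its old and new values has generation $g$. The jump has length at most $\sqrt3\,8^{-g}$. It also creates a new leading cube of generation $g+1$, because cubes are intervals of the order and the maximum only increases. The expected total length is therefore at most
$$\sqrt3\sum_{g\ge0}8^{-g}7^{g+1}=56\sqrt3.\qquad\square$$

### C. Proof of Lemma 2

The norm $|\hat\theta|$ is nonincreasing. The following integrability estimate is of the type proved in [4].

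Let $F=\sum_{i<j}|\theta_{ij}|$ and $R_i=\sum_j\operatorname{sgn}\theta_{ij}$. Then $\sum_iR_i=0$, and $\theta_i>\theta_j$ implies $R_i-R_j\ge2$. For almost all $t$,
$$\dot F=\sum_iR_i\dot\theta_i=-\sum_{i<j}a_{ij}(R_i-R_j)\theta_{ij}\le-2\sum_{i<j}a_{ij}|\theta_{ij}| .$$
Thus $\int_s^\infty\sum_{i<j}a_{ij}|\theta_{ij}|\le C|\hat\theta(s)|$. Furthermore,
$$\frac12\frac{d}{dt}|\hat z|^2=-\sum_{i<j}a_{ij}\Big(|P_{\theta_i}z_{ij}|^2+\langle\hat z_j,(P_{\theta_i}-P_{\theta_j})z_{ij}\rangle\Big)\le\sqrt2\,|\hat z|^2\sum_{i<j}a_{ij}|\theta_{ij}| .$$
Gronwall's inequality gives the result. $\square$

### D. Proof of Lemma 3

Let $\omega=1/(12\sqrt N)$ and $\delta_k=N^{-1/2}\omega^k$ for $0\le k\le\binom N2$. One of the disjoint intervals $[\omega\delta_k,\delta_k)$ contains none of the distances $|\xi_{ij}(s)|$. Let $\delta$ be that $\delta_k$.

Since $2\omega<1$, the relation $|\xi_{ij}(s)|<\omega\delta$ is an equivalence relation. It has at least two classes, because $\sum_{i<j}|\xi_{ij}(s)|^2=N$ forces some distance to be at least $N^{-1/2}$. Let $\mathcal C$ consist of the pairs in different classes. Every connected graph contains such a pair, and each such pair has $|\xi_{ij}(s)|\ge\delta$.

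Let $y_i$ be the mean of $\xi(s)$ over the class of $i$. Then $|\xi(s)-y|\le\sqrt N\omega\delta=\delta/12$. The edges within classes generate a nonexpansive flow that fixes $y$. The edges in $\mathcal C$ add a term whose norm has integral at most $\sqrt2J(t)$. Hence
$$|\xi(t)-y|\le\delta/12+\sqrt2J(t).$$
If $J(t)\le\delta/8$, it follows that
$$|\xi_{ij}(t)-\xi_{ij}(s)|\le\sqrt2\,\delta/6+2J(t)<\delta/2.\qquad\square$$

### E. Proof of Lemma 4

We use the local form of the Chow–Rashevskii theorem [13, Ch. 2]. Suppose that finitely many smooth vector fields and their pairwise brackets span the tangent space at $x$. Then there is an integer $m$ with the following property. For every $\varepsilon>0$, the points reached from $x$ by at most $m$ flows of these fields, each for a time in $[-\varepsilon,\varepsilon]$, contain a neighborhood of $x$.

Let $W=\{u\in\mathbb R^N:\sum_iu_i=0\}$, and fix $x\in\Sigma\cap\mathbb R^N$. The tangent space of $\Sigma$ at $x$ is $\mathrm iW\oplus(W\cap x^\perp)$.

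For a pair $f=\{i,j\}$ with $i<j$, let $b_f\in W$ satisfy $b_f^{\mathsf T}\xi=\xi_{ij}$, and put $x_f=b_f^{\mathsf T}x$. Rotation of this pair about its midpoint is the flow of
$$X_f(\xi)=\tfrac{\mathrm i}{2}\,b_fb_f^{\mathsf T}\xi .$$

The pairs with $x_f\ne0$ form a complete multipartite graph $G_x$ with at least two parts, which is connected. So the vectors $X_f(x)=\frac{\mathrm i}2x_fb_f$, $f\in G_x$, span $\mathrm iW$. If $f,g\in G_x$ share exactly one vertex, then $b_f^{\mathsf T}b_g=\pm1$ and
$$[X_f,X_g](x)=\pm\frac{x_fx_g}{4}\Big(\frac{b_f}{x_f}-\frac{b_g}{x_g}\Big).$$
Since $G_x$ is connected, the span of these brackets contains $b_f/x_f-b_g/x_g$ for all $f,g\in G_x$. Every $u\in W$ can be written as $\sum_{f\in G_x}\alpha_fb_f/x_f$, and then $x^{\mathsf T}u=\sum_f\alpha_f$. Hence the brackets span $W\cap x^\perp$.

Near $x$, sufficiently short flows of $X_f$ with $f\in G_x$ are moves, because $x_f$ is real and nonzero. Thus every point of some neighborhood $U$ of $x$ is joined to $x$ by a bounded number of moves.

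Finally, being joined by finitely many moves is an equivalence relation on $\Sigma\cap\mathbb R^N$, and its classes are open by the preceding argument. This set is a sphere of dimension $N-2\ge1$, so there is only one class. Appending a fixed sequence of moves from $x$ to $x'$ proves the lemma. $\square$
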